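# Exact Fréchet Mean Computation on the Grassmannian by Finitely Many Geodesic Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fréchet mean (FM) is the standard intrinsic average of points on a Grassmann manifold. The recursive estimator GiFME of Chakraborty and Vemuri uses a single operation, the weighted average of two subspaces along a geodesic, and reaches the FM in the limit. We ask whether the limit is needed if the step sizes may depend on the data, and we prove that it is not. For samples of a given size in a ball of radius $r<\pi/4$, one fixed finite pattern of geodesic averages, with suitable step sizes in $[0,1]$, returns the FM exactly. The result holds on every Riemannian symmetric space. It implies that the FM lies in the relative interior of the convex hull of the data, where outside constant curvature it was known only to lie in the closure. With step sizes independent of the data, we obtain any prescribed order of accuracy in the diameter of the sample. Two examples show that the number of averages must grow with the dimension, even for three subspaces, and that an arbitrarily small change of the metric can destroy exactness.

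## 1. Introduction

Image sets, videos and linear dynamical models are often represented by subspaces, and classifying or clustering them requires an average on the Grassmann manifold [19]. The usual choice is the Fréchet mean (FM), which minimizes the sum of squared geodesic distances. It is unique for data in a small enough ball [2] and is commonly computed by gradient descent [3].

The weighted FM of two points lies on the geodesic between them, which has a closed form on the Grassmannian [1]. Recursive methods use only this operation. Sturm [17] proved a law of large numbers for them in nonpositive curvature. Deterministic versions were given in [4, 11, 12], and extensions to positive curvature bounds in [14]. Optimal statistical rates on large domains were recently obtained in [6]. Chakraborty and Vemuri [7] studied the recursion on the Grassmannian under the name GiFME. They observed that on a finite sample it generally differs from the FM, and they proposed to bound the difference by a reduction to the sphere.

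These results concern approximation. We ask whether *finitely many* two-point averages can give the FM exactly. On the sphere they can. The FM is proportional to a positive linear combination of the data, so one pass with adapted step sizes reaches it. On a general Grassmannian, each average also produces displacements in directions given by iterated Lie brackets. These must all be cancelled without ever extending a geodesic beyond its endpoints.

The points obtainable by finitely many averages form the convex hull of the data. Afsari [2] proved that the FM lies in the *closure* of this hull, and in its relative interior when the curvature is constant. Earlier results on the location of the mean appear in [5, 8]. Taking the closure matters, because Lytchak and Petrunin [13] showed that in a generic manifold of dimension at least three, the hull of three nearby points not on a geodesic is not closed. To our knowledge, membership in the hull itself was not known for Grassmannians or for positive definite matrices.

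We answer the question affirmatively on every symmetric space, with a number of averages that is uniform over all samples of a given size and radius. The proof first solves the problem in a free nilpotent model, a method familiar from subelliptic analysis and control theory [15, 18]. One step is an algebraic counterpart of the key lemma of [13] on Jacobi operators. The new ingredient combines that step with the conservation law for Killing fields along geodesics, and shows that no bracket direction can be one-sided. A theorem of H. Cartan on modules of analytic functions then gives uniformity.

Section 2 presents the exact recursion, its proof and two consequences. Section 3 gives examples that limit possible improvements, and Section 4 concludes.

## 2. An exact recursion for the Fréchet mean on the Grassmann manifold

We first fix notation and state two published results. We then describe the recursion and prove that it is exact. No convergence result of [7] is used.

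### 2.1. Mathematical Preliminaries

Let $Grass(p,n)$ be the manifold of $p$-dimensional subspaces of $\mathbb R^n$. We use its Riemannian distance $d$, the Euclidean norm of the vector of principal angles. Let $X,Y$ be orthonormal bases of $\mathcal X,\mathcal Y$, and take the thin SVD $(I-XX^T)Y(X^TY)^{-1}=U\tan\Theta\,V^T$. The shortest geodesic is [1]

$$\Gamma(\mathcal X,\mathcal Y,t)=\operatorname{span}\big(XV\cos t\Theta+U\sin t\Theta\big).$$

An evaluation of $\Gamma$ with $t\in[0,1]$ is a *geodesic average*, and $t$ is its *step size*.

In this section, $\mathcal M$ may be any Riemannian symmetric space, $D$ is its dimension, and $\Gamma$ denotes its shortest geodesics. Let $\Delta$ be an upper bound for the sectional curvature, and put

$$r_{cx}=\tfrac12\min\{\operatorname{inj}\mathcal M,\ \pi/\sqrt\Delta\},$$

where $\pi/\sqrt\Delta=\infty$ if $\Delta\le0$. Then $r_{cx}=\pi/4$ for the Grassmannian and $r_{cx}=\infty$ for positive definite matrices. Fix a finite $r<r_{cx}$. The map $\Gamma$ is real analytic wherever its endpoints are at distance less than $\operatorname{inj}\mathcal M$.

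**Fact A** ([2]; [3, Section 2.1 and Theorem 2.6]). *In a complete Riemannian manifold, any two points of a closed ball $\mathcal B$ of radius $r<r_{cx}$ are joined by a unique shortest geodesic, which lies in $\mathcal B$. For a probability measure $Q$ on $\mathcal B$, the function $f=\frac12\int d^2(\cdot,\mathcal X)\,dQ(\mathcal X)$ has a unique minimizer. This minimizer lies in $\mathcal B$ and is the only $\mu\in\mathcal B$ with $\int Exp_\mu^{-1}\mathcal X\,dQ=0$. If $Q$ has finite support, the Hessian of $f$ is positive definite there.*

**Fact B** (H. Cartan; see [9, Chapter II, Section D]). *Let $u_1,\dots,u_L$ be holomorphic $\mathbb C^D$-valued maps on an open neighborhood $U$ of $z_0$. There are a neighborhood $U'\subset U$ of $z_0$ and a constant $C$ with the following property. Suppose $G:U\to\mathbb C^D$ is bounded and holomorphic, and its germ at $z_0$ lies in the module generated by the germs of the $u_\alpha$. Then $G=\sum c_\alpha u_\alpha$ on $U'$, with holomorphic $c_\alpha$ satisfying $\sup_{U'}|c_\alpha|\le C\sup_U|G|$.*

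If $z_0$ is real and all the maps are real at real points, the $c_\alpha$ can be chosen real at real points, by averaging $c_\alpha(z)$ and $\overline{c_\alpha(\bar z)}$.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at a base point $o$, and identify $\mathfrak p$ with $T_o\mathcal M$ [10]. For the Grassmannian, $\mathfrak p$ consists of the skew-symmetric matrices with zero diagonal blocks of sizes $p$ and $n-p$. For $|x|<2\operatorname{inj}\mathcal M$, we give the point $Exp_o(x/2)$ the coordinate $x$. We write $x\#_ty$ for $\Gamma$ in these coordinates.

The Cartan map sends the point with coordinate $x$ to $e^x$, and the geodesics through it to the curves $e^{x/2}e^{tu}e^{x/2}$. Hence, for small $x,y$,

$$e^{x\#_ty}=e^{x/2}\big(e^{-x/2}e^ye^{-x/2}\big)^te^{x/2}=e^{t\tau(x,y)}e^x,\qquad \tau(x,y):=\log(e^ye^{-x}).\tag{1}$$

By the Baker–Campbell–Hausdorff (BCH) formula, $x\#_ty$ is a Lie series in $x,y$. Its coefficients are polynomials in $t$, and its linear term is $(1-t)x+ty$. Only odd degrees occur, since changing the signs of $x$ and $y$ inverts the middle expression in (1).

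We need the following identities, all valid for formal Lie series:

$$x\#_ty=y\#_{1-t}x,\qquad x\#_t0=(1-t)x,\qquad \tau(y,x)=-\tau(x,y),\tag{2}$$

$$(\varepsilon v)\#_{1/2}(2y)=y+\tfrac\varepsilon2\big(v-\tfrac16\operatorname{ad}_y^2v+\cdots\big)+O(\varepsilon^2),\tag{3}$$

$$\tau(x,z)=\frac{e^{\operatorname{ad}_x}-1}{\operatorname{ad}_x}\;\frac{d}{dt}\Big|_{t=0}x\#_tz,\tag{4}$$

$$\tau(x,z)=z-x-\tfrac12[z,x]-\tfrac1{12}[z,[z,x]]+\tfrac1{12}[x,[x,z]]+\cdots.\tag{5}$$

The dots in (3) stand for higher even powers of $\operatorname{ad}_y$ applied to $v$. To obtain (3), note that $z=x\#_{1/2}(2y)$ satisfies $e^ze^{-x}e^z=e^{2y}$, and expand to first order in $x$. Equation (4) is the derivative of (1) at $t=0$, and (5) is the BCH formula.

### 2.2. The Two-Stage Recursion

Fix $N\ge2$ and positive weights $w=(w_1,\dots,w_N)$ with sum one. Let $\mathcal X^*$ be the FM of $\mathcal X_1,\dots,\mathcal X_N$ with these weights.

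**Algorithm.** Extend the points and weights periodically. The first stage is

$$M_1=\mathcal X_1,\qquad M_k=\Gamma(M_{k-1},\mathcal X_k,\omega_k),\qquad \omega_k=\frac{w_k}{w_1+\dots+w_k}.\tag{6}$$

For equal weights, this is GiFME run cyclically through the sample. We stop after $q$ passes and call $\mathcal P_q=M_{qN}$ the *pilot*. The second stage continues the recursion on data points drawn in toward the pilot:

$$Z_0=\mathcal P_q,\qquad Z_j=\Gamma\big(Z_{j-1},\ \Gamma(\mathcal P_q,\mathcal X_{i_j},s_j),\ t_j\big),\qquad j=1,\dots,\ell.\tag{7}$$

**Theorem 1 (Finite exactness).** *There are indices $i_1,\dots,i_\ell$, depending only on $\mathcal M$ and $w$, and an integer $q_0$, depending also on $r$, with the following property. For every $q\ge q_0$ and every sample $\mathcal X_1,\dots,\mathcal X_N$ in a closed ball of radius $r$, there are $s_j\in[0,1)$ and $t_j\in(0,1)$ such that*

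$$Z_\ell=\mathcal X^*.$$

*Near each sample, the step sizes can be chosen as real analytic functions of the sample.*

Thus $q_0N-1+2\ell$ geodesic averages always suffice, with no assumption of general position. For positive definite matrices, the theorem expresses the Karcher mean as a finite nested expression in the two-variable means $A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$ with $0\le t\le1$.

### 2.3. Proof of Theorem 1

The proof rests on three lemmas. Lemma 1 solves a truncated formal version of the problem with a perfect pilot. Lemmas 2 and 3 control the size and the form of the errors that this version ignores.

Let $\mathfrak f=\bigoplus_{j\ge1}\mathfrak f_j$ be the real graded Lie algebra generated by $a_1,\dots,a_N$, subject only to $\sum w_ia_i=0$. Put $a_0=0$. Fix an odd $m$ and discard all terms of degree greater than $m$. Then (1) defines a polynomial operation $\#_t$ on

$$\mathfrak n_m=\mathfrak f_1\oplus\mathfrak f_3\oplus\dots\oplus\mathfrak f_m.$$

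A *spoke point* is an element $sa_i$ with $s>0$ and $0\le i\le N$. A *move* is a map

$$F_\theta(x)=\big(\cdots(x\#_{t_1}s_1a_{i_1})\cdots\big)\#_{t_\ell}s_\ell a_{i_\ell},$$

where $\theta=(s_1,t_1,\dots,s_\ell,t_\ell)$, $s_j>0$ and $0<t_j<1$.

**Lemma 1.** *For every odd $m$, there are indices $i_1,\dots,i_\ell\in\{0,\dots,N\}$ and a parameter $\theta^0$ such that $\Phi(\theta)=F_\theta(0)$ satisfies $\Phi(\theta^0)=0$ and $D\Phi(\theta^0)$ is onto $\mathfrak n_m$.*

*Proof.* Moves are closed under composition. For a move $F$, put $\rho=\prod(1-t_j)>0$. The degree $j$ component of $F(x)$ is $\rho x_j$ plus a polynomial in the lower components of $x$. Hence $F$ is a diffeomorphism, and

$$F(x+z)=F(x)+\rho z\qquad(z\in\mathfrak f_m).\tag{8}$$

For $\lambda>0$, let the dilation $\delta_\lambda$ multiply $\mathfrak f_j$ by $\lambda^j$. Then $\delta_\lambda F\delta_\lambda^{-1}$ is the move with each $s_j$ replaced by $\lambda s_j$, and it has the same $\rho$.

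Let $R=\{F(0):F\text{ a move}\}$. This set is invariant under moves and dilations. By (2), it contains all spoke points, and $\sigma R\subset R$ for $0<\sigma\le1$.

The set $T=R\cap\mathfrak f_m$ is a convex cone. Dilations give closure under positive scaling. If $z=F(0)$ and $z'$ belong to $T$, then $z+z'=F(z'/\rho)$ belongs to $T$ by (8).

We argue by induction on $m$. For $m=1$, the cone $T$ contains the $a_i$, and the relation $\sum w_ia_i=0$ gives $T=\mathfrak f_1$. For the next two claims, let $m\ge3$, assume the lemma for $m-2$, and let $\pi:\mathfrak n_m\to\mathfrak n_{m-2}$ be truncation.

**Claim 1.** *We have $\pi(R)=\mathfrak n_{m-2}$. Every point of $\mathfrak n_m$ is sent into $\mathfrak f_m$ by some move. The top component $x_m$ of every $x\in R$ lies in the closure $\overline T$.*

*Proof.* By induction, $\pi(R)$ contains a neighborhood of $0$. It is dilation invariant, which gives the first assertion.

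Use the indices provided by the induction hypothesis. The implicit function theorem gives a closed ball $O$ about $0$ in $\mathfrak n_{m-2}$ and a continuous parameter $\theta(y)$ such that $\pi F_{\theta(y)}(y)=0$ for $y\in O$. Given $x$, choose $\lambda$ with $y=\delta_\lambda^{-1}\pi x\in O$. By (8),

$$\delta_\lambda F_{\theta(y)}\delta_\lambda^{-1}(x)=\rho x_m+\lambda^mF_{\theta(y)}(y)\in\mathfrak f_m.\tag{9}$$

This proves the second assertion. By compactness of $O$, the factor $\rho$ is bounded away from zero and $F_{\theta(y)}(y)$ is bounded.

Now let $x\in R$ and apply (9) to $\sigma x$. The choice $\lambda=C\sigma^{1/(m-2)}$ is allowed for all $\sigma\in(0,1]$ if $C$ is large enough. Therefore $T$ contains a point of the form

$$\rho\sigma x_m+O\big(\sigma^{m/(m-2)}\big).$$

Dividing by $\rho\sigma$ and letting $\sigma\to0$ gives $x_m\in\overline T$. ∎

**Claim 2.** $T=\mathfrak f_m$.

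*Proof.* Otherwise there is a nonzero linear functional $\nu$ on $\mathfrak f_m$ with $\nu\le0$ on $T$. Extend it by zero in all other degrees. Claim 1 gives $\nu\le0$ on $R$, and $\nu$ vanishes on spoke points.

Let $v\in\mathfrak f_{m-2}$. By Claim 1, $v+z\in R$ for some $z\in\mathfrak f_m$. Dilating gives $\varepsilon v+\varepsilon^{m/(m-2)}z\in R$ for all $\varepsilon>0$. For a spoke point $y$, take the midpoint of this element and $2y$. By (3), we obtain

$$z_\varepsilon=y+\tfrac\varepsilon2\big(v-\tfrac16\operatorname{ad}_y^2v\big)+o(\varepsilon)\in R.\tag{10}$$

Since $\nu(z_\varepsilon)\le0$, we have $\nu(\operatorname{ad}_y^2v)\ge0$. Replacing $v$ by $-v$ shows that

$$\nu\circ\operatorname{ad}_y^2=0\quad\text{for every spoke point }y.\tag{11}$$

Next let $x$ be a spoke point and let $z\in R$. The curve $c(t)=x\#_tz=z\#_{1-t}x$ lies in $R$ for $0<t<1$, so $\nu(\dot c(0))\le0$. In (4), odd powers of $\operatorname{ad}_x$ produce even degrees, on which $\nu$ vanishes. Positive even powers are annihilated by (11). Thus

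$$\nu(\tau(x,z))=\nu(\dot c(0))\le0.\tag{12}$$

If $x$ and $y$ are both spoke points, (12) applies in both orders. Since $\tau$ is antisymmetric, $\nu(\tau(x,y))=0$.

Put $z=z_\varepsilon$ in (12). The constant term vanishes, so the term of order $\varepsilon$ is nonpositive. The summand $\operatorname{ad}_y^2v$ in (10) has top degree and contributes nothing, by (11). The summand $v$ reaches degree $m$ only through the cubic terms of (5). The derivative of those terms at $z=y$ in the direction $v$ is

$$\tfrac1{12}\big(2\operatorname{ad}_y\operatorname{ad}_x-\operatorname{ad}_x\operatorname{ad}_y+\operatorname{ad}_x^2\big)v.$$

Using (11) and both signs of $v$, we find

$$2\nu([y,[x,v]])=\nu([x,[y,v]]).$$

The same equation holds with $x$ and $y$ interchanged, so $\nu([x,[y,v]])=0$. The elements $[a_i,[a_j,v]]$ with $v\in\mathfrak f_{m-2}$ span $\mathfrak f_m$. Hence $\nu=0$, a contradiction. ∎

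We now finish the proof for $m=1$ and $m\ge3$ together. By (8) and $T=\mathfrak f_m$, we have $R+\mathfrak f_m\subset R$. With Claim 1 when $m\ge3$, this gives $R=\mathfrak n_m$.

Every point can also be moved to $0$. First move it to some $z\in\mathfrak f_m$. Choose a move with $F(0)=-z$, and conjugate it by a dilation so that $F(0)=-\rho z$. Then $F(z)=0$.

There are countably many index sequences. By Sard's theorem, some point of $\mathfrak n_m$ is a regular value of all the maps $\theta\mapsto F_\theta(0)$. Since $R=\mathfrak n_m$, one of these maps attains it. Append a move that sends this point to $0$. That move is a diffeomorphism, so the derivative remains onto. ∎

We return to $\mathcal M$. Let $E=\{\xi\in\mathfrak p^N:\sum w_i\xi_i=0\}$. Call $\xi\in E$ *admissible* if the $\xi_i$ are coordinates of points that lie, together with $o$, in a closed ball of radius $r$. The admissible set is compact, and it is invariant under multiplication by $\lambda\in[0,1]$.

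By Fact A, an admissible sample has FM equal to $o$. Conversely, an isometry taking $\mathcal X^*$ to $o$ makes any sample in Theorem 1 admissible. Geodesic averages commute with isometries, so it suffices to treat admissible samples. Write $P_q(\xi)$ for the coordinate of the pilot.

**Lemma 2.** *Every admissible $\xi^0$ has a neighborhood $W$ in the complexification of $E$ such that $P_q$ extends holomorphically to $W$ for all large $q$, and $P_q\to0$ uniformly on $W$.*

*Proof.* The step sizes in pass $q+1$ are $w_i/q+O(q^{-2})$. First take $\xi=\xi^0$, and let $f$ be as in Fact A. The iterates stay in a compact convex ball, so Taylor's formula gives

$$f(\mathcal P_{q+1})\le f(\mathcal P_q)-q^{-1}|\operatorname{grad}f(\mathcal P_q)|^2+Cq^{-2}.$$

It follows that $f(\mathcal P_q)$ converges and that $\sum q^{-1}|\operatorname{grad}f(\mathcal P_q)|^2<\infty$. A subsequence therefore tends to the unique critical point $o$. Hence $f(\mathcal P_q)\to f(o)$, and uniqueness of the minimizer gives $P_q(\xi^0)\to0$.

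One pass is an analytic function of the starting point $x$, the sample $\xi$ and the $N$ step sizes. It extends holomorphically near $(0,\xi^0,0)$. For large $q$, pass $q+1$ thus has the form

$$x\mapsto x+q^{-1}V(x,\xi)+O(q^{-2})$$

on a fixed complex neighborhood of $(0,\xi^0)$. Here $V$ extends $-\operatorname{grad}f$. In particular, $V(0,\xi)=\sum w_i\xi_i=0$ and $D_xV(0,\xi^0)=-H$, where $H$ is the positive definite Hessian.

Choose $c>0$ with $H\ge2cI$. In the Hermitian norm, there are $b>0$ and a complex neighborhood $W_0$ of $\xi^0$ such that $|V(x,\xi)+Hx|\le c|x|$ for $|x|\le b$ and $\xi\in W_0$. For large $q$, the image of such an $x$ has norm at most

$$(1-c/q)|x|+Cq^{-2}.\tag{13}$$

The ball $|x|\le b$ is therefore invariant for all $q$ beyond some $q_1$. Increase $q_1$ so that $|P_{q_1}(\xi^0)|<b$, and choose $W\subset W_0$ on which $P_{q_1}$ is holomorphic and has norm less than $b$. All later pilots are holomorphic on $W$, and (13) forces their suprema to tend to zero. ∎

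Substituting $\xi_i$ for $a_i$ turns each odd element $u\in\mathfrak f$ into a polynomial map $u:E\to\mathfrak p$. By Hilbert's basis theorem, the module that these maps generate over the polynomial ring of $E$ is generated by finitely many of them. For the proof of Theorem 1, fix an odd $m$ such that $\mathfrak n_m$ generates this module. Let $u_1,\dots,u_L$ be a homogeneous basis of $\mathfrak n_m$, with degrees $d_\alpha\le m$.

**Lemma 3.** *Let $\xi^0$ be admissible. Suppose $G(\theta,\xi)$ is formed from $0,\xi_1,\dots,\xi_N$ by finitely many operations $\#_t$, where each $t$ is an affine function of $\theta$ with $t(\theta^0)\in[0,1]$. Then the germ of $G$ at $(\theta^0,\xi^0)$ lies in the module $\mathcal U$ generated by $u_1,\dots,u_L$ over the ring $\mathcal O$ of holomorphic germs at that point.*

*Proof.* Every $\lambda\xi^0$ with $\lambda\in[0,1]$ is admissible. Thus $G(\theta,\lambda\xi)$ is jointly real analytic in $(\theta,\xi,\lambda)$ near $\{(\theta^0,\xi^0)\}\times[0,1]$. Its $k$-jet $J(\lambda)$ in $(\theta,\xi)$ at $(\theta^0,\xi^0)$ is analytic in $\lambda$.

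By (1), the Taylor coefficients of $G(\theta,\lambda\xi)$ at $\lambda=0$ are odd Lie polynomials in $\xi$, with coefficients polynomial in $\theta$. They belong to $\mathcal U$ by the choice of $m$. So all Taylor coefficients of $J$ at $0$ lie in the finite-dimensional space of $k$-jets of elements of $\mathcal U$. By analytic continuation, $J(1)$ lies in that space too.

Hence $G\in\mathcal U+\mathcal I^{k+1}\mathcal O^D$ for every $k$, where $\mathcal I$ is the maximal ideal of $\mathcal O$. The ring $\mathcal O$ is local and Noetherian, so Krull's intersection theorem gives $G\in\mathcal U$. ∎

*Proof of Theorem 1.* Take the indices, $\theta^0$ and $\Phi=\sum\Phi_\alpha u_\alpha$ from Lemma 1. Let $G_{\varepsilon,q}(\theta,\xi)$ be the coordinate of $Z_\ell$ when (7) is run with step sizes $\varepsilon s_j$ and $t_j$. An index $i_j=0$ means that the target is the pilot itself. In (7), this is realized by any data point with inner step size zero.

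Fix an admissible $\xi^0$ and a sufficiently small complex neighborhood $U$ of $(\theta^0,\xi^0)$. If the pilot is replaced by $0$, the targets become $\varepsilon s_j\xi_{i_j}$, where $\xi_0=0$. The resulting output $G_\varepsilon$ is a holomorphic function of $(\theta,\varepsilon\xi)$ near $(\theta^0,0)$. Its Taylor expansion through degree $m$ in $\varepsilon\xi$ is given by $\Phi$. Therefore, uniformly on $U$,

$$G_\varepsilon(\theta,\xi)=\sum_\alpha\varepsilon^{d_\alpha}\Phi_\alpha(\theta)u_\alpha(\xi)+O(\varepsilon^{m+1}).$$

For each small $\varepsilon$, Lemma 2 gives $G_{\varepsilon,q}\to G_\varepsilon$ uniformly on $U$. Hence, for all $q\ge q(\varepsilon)$, the difference

$$G_{\varepsilon,q}-\sum_\alpha\varepsilon^{d_\alpha}\Phi_\alpha u_\alpha$$

is bounded on $U$ by $C\varepsilon^{m+1}$, with $C$ independent of $\varepsilon$ and $q$. By Lemma 3, its germ belongs to $\mathcal U$. Fact B now gives

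$$G_{\varepsilon,q}(\theta,\xi)=\sum_\alpha\varepsilon^{d_\alpha}\big(\Phi_\alpha(\theta)+e_\alpha(\theta,\xi)\big)u_\alpha(\xi),\qquad \sup_{U'}|e_\alpha|\le C'\varepsilon.\tag{14}$$

Here $U'$ and $C'$ do not depend on $\varepsilon$ or $q$, and the $e_\alpha$ are real at real points. By Cauchy's estimates, their first derivatives are also $O(\varepsilon)$ on a smaller fixed neighborhood.

Let $A$ be a right inverse of $D\Phi(\theta^0)$. For small $\varepsilon$, the map

$$y\mapsto y-\Phi(\theta^0+Ay)-e(\theta^0+Ay,\xi)$$

is a contraction of a fixed small closed ball in $\mathbb R^L$, for every real $\xi$ in a fixed neighborhood of $\xi^0$. Its fixed point gives a parameter $\theta(\xi)$ with $\Phi+e=0$. The derivative of $\Phi+e$ in $y$ is invertible there, so $\theta(\xi)$ is analytic. By (14), the output is $0$, the coordinate of the FM. The step sizes lie in the required ranges because $\varepsilon$ is small and $\theta(\xi)$ is close to $\theta^0$.

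Finitely many of these neighborhoods cover the admissible set. Fix a suitable $\varepsilon$ for each, and let $q_0$ be the largest of the corresponding numbers $q(\varepsilon)$.

Finally, $\mathcal X^*$ depends analytically on the sample because the Hessian is nondegenerate. The isometry taking it to $o$ can locally be chosen analytically. This proves the last assertion. ∎

**Remark.** Put $\mathfrak m(\xi)=\{u(\xi):u\in\mathfrak f\text{ odd}\}$. This is the Lie triple system generated by the $\xi_i$, and it is spanned by the $u_\alpha(\xi)$. At the solution above, $\Phi+e$ is a submersion in $\theta$. So (14) also shows that, for a fixed sample, the outputs of (7) cover a neighborhood of $0$ in $\mathfrak m(\xi)$.

### 2.4. The Fréchet Expectation and the Convex Hull

For a subset $S$ of a closed ball of radius $r$, let $\operatorname{conv}S$ be the set of points obtained from $S$ by finitely many geodesic averages. It is the smallest convex set containing $S$. No closure is taken.

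**Theorem 2.** *Let $Q$ be a probability measure whose support $S$ lies in a closed ball of radius $r$. Its Fréchet expectation $\mu^*$ is obtained from at most $D+1$ points of $S$ by finitely many geodesic averages. Moreover, $\mu^*$ is a relative interior point of $\operatorname{conv}S$. That is, near $\mu^*$ the hull coincides with a totally geodesic submanifold without boundary.*

*Proof.* Assume that $\mu^*=o$ and that $S$ is not a single point. Identify $S$ with its set of coordinates. Since $\int x\,dQ=0$ and $S$ is compact, $0$ lies in the Euclidean convex hull of $S$. By Carathéodory's theorem, it is a convex combination of at most $D+1$ points of $S$ with positive weights. By Fact A, $o$ is their weighted FM. Theorem 1 gives the first assertion, the case of one point being trivial.

A linear functional that is nonnegative on $S$ has integral zero, so it vanishes on $S$. Hence $0$ is interior to the Euclidean convex hull of $S$ within $\operatorname{span}S$. Choose a basis of this span from $S$, and write a small negative multiple of the sum of its elements as a convex combination of points of $S$. This yields $\xi_1,\dots,\xi_N\in S$ that span $\operatorname{span}S$ and satisfy $\sum w_i\xi_i=0$ with all $w_i>0$.

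Put $\mathfrak m=\mathfrak m(\xi)$, so that $S\subset\mathfrak m$. By the Remark, $\operatorname{conv}S$ contains a neighborhood of $0$ in $\mathfrak m$.

Conversely, let $x,y\in\mathfrak m$ represent points of the ball. The function $\lambda\mapsto(\lambda x)\#_t(\lambda y)$ is analytic on $[0,1]$, and its Taylor coefficients at $0$ lie in $\mathfrak m$. Thus $x\#_ty\in\mathfrak m$, and $\operatorname{conv}S\subset\mathfrak m$. The exponential of a Lie triple system is totally geodesic [10], which completes the proof. ∎

### 2.5. The Case of Fixed Step Sizes

For a sample of diameter $\delta$, formula (1) shows that one pass of (6) has error $O(\delta^3)$. Every higher order can be attained with step sizes chosen before seeing the data.

**Theorem 3.** *For every odd $m$, there are an integer $q$, indices $i_j$ and step sizes $s_j\in[0,1)$, $t_j\in(0,1)$, depending only on $m$ and $w$, such that on every symmetric space*

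$$d(Z_\ell,\mathcal X^*)=O(\delta^{m+2})\qquad\text{as }\delta\to0.$$

*Proof.* Run (6) in $\mathfrak n_m$ on the points $a_i$. We can write

$$x\#_ty=(1-t)x+ty+t\,g(x,y,t),$$

where $g$ is polynomial and $g(0,y,t)=0$. The degree $j$ component of $g$ depends on $x$ only through components of degree less than $j$. With $W_k=w_1+\dots+w_k$,

$$M_k=\frac1{W_k}\sum_{i=1}^kw_ia_i+\frac1{W_k}\sum_{i=2}^kw_i\,g(M_{i-1},a_i,\omega_i).$$

The first term tends to zero. If the components of $M_k$ below degree $j$ tend to zero, then the degree $j$ component of the second term is a weighted Cesàro mean of a null sequence. By induction on the degree, $M_k\to0$.

Take $\theta^0$ from Lemma 1, dilated so that all $s_j<1$. In $\mathfrak n_m$, the output of (7) is polynomial in $\theta$ and the pilot, and it equals $\Phi(\theta)$ when the pilot is $0$. For large $q$, the implicit function theorem therefore gives a parameter near $\theta^0$ for which the output is exactly $0$.

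Use this $q$ and these step sizes on $\mathcal M$. The Taylor series of the output in $\xi\in E$ vanishes through degree $m$ and has no even terms. Since $|\xi|=O(\delta)$, the result follows. ∎

## 3. Examples

The two constructions in this section show that Theorem 1 needs both its dependence on the dimension and an assumption on the metric.

### 3.1. Three Subspaces that Require Many Averages

On the sphere, two averages suffice for three points. No such bound holds for all Grassmannians.

**Theorem 4.** *Let $\kappa=\min\{p,\lfloor(n-p)/2\rfloor\}$. Every ball of positive radius in $Grass(p,n)$ contains three points whose equally weighted FM cannot be obtained from them by fewer than $\kappa$ geodesic averages. This holds for arbitrary data-dependent step sizes and arbitrary reuse of intermediate results.*

*Proof.* Write $\mathbb R^n=(\mathbb R^3)^\kappa\oplus\mathbb R^{n-3\kappa}$. Consider subspaces formed from one line in each copy of $\mathbb R^3$ and a fixed $(p-\kappa)$-dimensional subspace of the last summand. Represent the lines by points of a small open disc $\mathcal D\subset S^2$. Geodesic averages act blockwise, and by Fact A so does the FM. A triple of such subspaces is thus a list of $\kappa$ triangles in $\mathcal D^3$, and the same step sizes must be exact for all of them.

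Fix a pattern of $K<\kappa$ averages. Steps of size $0$ or $1$ can be deleted, so let the step sizes be $t\in(0,1)^K$.

We first show that no fixed $t$ is exact for every triangle. Take the center of $\mathcal D$ at longitude and latitude zero. Place two vertices on the equator at longitudes $\pm\rho$, and the third at longitude $0$ and latitude $\eta$. When $\eta=0$, each intermediate point has longitude equal to a constant times $\rho$.

Let $c$ denote the derivative of a point's latitude with respect to $\eta$ at $0$. For an average with step size $t_j$ of two points separated by $\beta\rho$, the spherical geodesic formula gives

$$c=\frac{\sin((1-t_j)\beta\rho)}{\sin\beta\rho}\,c'+\frac{\sin(t_j\beta\rho)}{\sin\beta\rho}\,c''.$$

Here $c',c''$ belong to the endpoints, and the coefficients are $1-t_j$ and $t_j$ when $\beta=0$. The output derivative is therefore meromorphic in $\rho$. At $\rho=iy$, it converges exponentially fast to a constant as $y\to+\infty$.

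For the FM, differentiating the first-order condition gives $c=1/(1+2\rho\cot\rho)$. At $\rho=iy$, this is asymptotic to $1/(2y)$. The two functions differ, so they cannot agree for all small real $\rho$.

For each $t$, the triangles on which the pattern is exact thus form a proper analytic subset of $\mathcal D^3$, of dimension at most five. We now count dimensions, as in [16]. The pairs consisting of $t$ and $\kappa$ triangles for which $t$ is exact form an analytic set of dimension at most $K+5\kappa<6\kappa$. Its projection to $(\mathcal D^3)^\kappa$ has measure zero. There are finitely many patterns with $K<\kappa$, so almost every list of triangles has the required property. ∎

### 3.2. A Nearby Metric for which No Finite Recursion is Exact

**Theorem 5.** *Suppose $0<p<n$ and $\max\{p,n-p\}\ge3$. There are smooth metrics on $Grass(p,n)$, conformal and arbitrarily $C^\infty$-close to the canonical metric $g$, for which arbitrarily small triples have their FM outside their convex hull.*

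*Proof.* The Grassmannian contains a totally geodesic copy $T$ of $\mathbb{RP}^3$. Near a point $o$, identify $T$ with the unit sphere in $\mathbb R^4$, with coordinates $(x_0,x_1,x_2,x_3)$ and $o=(1,0,0,0)$. Put

$$h=x_3,\qquad \zeta=x_1+ix_2,\qquad \psi=(\operatorname{Im}\zeta^3)^2,\qquad \chi=h\psi.$$

Extend $\chi$ near $o$ by nearest-point projection to $T$, and cut it off away from $o$. For small $\eta>0$, use the metric $\tilde g=e^{2\eta\chi}g$. Its geodesics satisfy

$$\nabla_{\dot\gamma}\dot\gamma=-2\eta\,\dot\chi\,\dot\gamma+\eta|\dot\gamma|^2\nabla\chi,$$

where the connection, norm and gradient refer to $g$. Near $o$, the gradient of $\chi$ is tangent to $T$ along $T$, so $T$ remains totally geodesic there.

The set $Y=\{h=\psi=0\}\subset T$ consists of three great-circle arcs through $o$. Both $\chi$ and $d\chi$ vanish on $Y$, so these arcs remain geodesics with unchanged speed. Let $\mathcal X_j$ have $h=0$ and $\zeta=\rho e^{2\pi ij/3}$, for $j=1,2,3$. Each arc contains exactly one of these points. For small $\rho$, Fact A applied to $\tilde g$ shows that their FM is $o$.

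On $T$ we have $\operatorname{Hess}h=-hg$. Along a $\tilde g$-geodesic $\gamma:[0,1]\to T$ near $o$, it follows that

$$\ddot h+A\dot h+Bh=\eta|\dot\gamma|^2|\nabla h|^2\psi\ge0,\tag{15}$$

where $A=2\eta\dot\chi$ and $B=|\dot\gamma|^2(1-\eta\langle\nabla\psi,\nabla h\rangle)$.

Choose a convex ball $\mathcal B_0$ about $o$ so small that $|A|,|B|\le1/4$ for all such geodesics in it. The positive function $\phi(t)=\cos(t-\frac12)$ then satisfies $\ddot\phi+A\dot\phi+B\phi<0$, so the strong maximum principle applies to $h/\phi$. If $h\le0$ at both ends of $\gamma$, then either $h<0$ on $(0,1)$ or $h\equiv0$. In the second case, (15) shows that a nonconstant $\gamma$ lies in $Y$, and hence in one of the three arcs.

Take $\rho$ small enough that the sample lies in $\mathcal B_0$. No arc contains two sample points, so the set

$$\{\mathcal X_1,\mathcal X_2,\mathcal X_3\}\ \cup\ \{x\in T\cap\mathcal B_0:h(x)<0\}$$

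is convex. It contains the sample and does not contain $o$. ∎

In particular, the closure in Afsari's theorem [2] cannot be removed on general Riemannian manifolds.

## 4. Conclusions

We have shown that the two-point average underlying GiFME produces the FM exactly in finitely many steps, on the Grassmannian and on every symmetric space. The main results are (i) one finite pattern that is exact for all samples of a given size and radius, (ii) membership of the Fréchet expectation in the relative interior of the convex hull, and (iii) fixed step sizes giving any order of accuracy. The examples show that the length must grow with the dimension and that exactness can fail for nearby metrics.

Theorem 1 is an existence result. Its step sizes are defined implicitly, its constants are not explicit, and we claim no gain in running time. We do not know whether the length can be bounded independently of $N$, or whether the single-stage recursion (6), with freely chosen order and step sizes, is always enough.
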